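\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\DA}{\mathrm{DA}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\pr}{\operatorname{pr}}

\title{Randomized Self-Manipulation Can Undo the Proposers' Advantage\\ in Random Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the complete-information game in which women may permute, but not shorten, the lists they submit to the men-proposing Deferred Acceptance algorithm. In a uniformly random market with $n$ men and $n$ women, with high probability every pure Nash equilibrium leaves the women with average rank $n^{1-o(1)}$, as truthful reporting does. We show that randomization can improve this by a polynomial factor. For every fixed $\varepsilon>0$, with high probability there is an exact mixed Nash equilibrium in which their average rank is at most $n^{4/5+\varepsilon}$ if utilities are linear in rank, and at most $n^{1/2+\varepsilon}$ if utilities decay geometrically with rank. In the second case only three women randomize. For geometric utilities we also construct a correlated equilibrium that reverses the proposers' advantage: the women's average rank is polylogarithmic, and the men's is at least $n/(\ln n)^{O(1)}$. This is optimal for the women up to a polylogarithmic factor.
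\end{abstract}

\section{Introduction}

Clearinghouses for school seats and medical residencies commonly run the Deferred Acceptance (DA) algorithm \cite{GS}, and it can matter greatly which side proposes. With $n$ men, $n$ women and uniformly random preferences, men-proposing DA gives the men an average partner rank of about $\ln n$ and the women one of about $n/\ln n$ \cite{P89}.

The men have no reason to lie \cite{DF}, but the women do. If women may declare men unacceptable, a single strategic woman brings the women's expected average rank down to about $\ln^2 n$ \cite{K20,K26}. Requiring complete lists appears to prevent this. In the simulations of Teo, Sethuraman and Tan \cite{TST}, few women can gain by permuting their lists.

Hosseini, Lisowski and Pathak \cite{HLP} treat permutation manipulation as a non-cooperative game. They compute pure Nash equilibria (NE) of the accomplice game and of the woman self-manipulation game, estimate equilibrium welfare by simulation, and ask about the properties of mixed equilibria. We take up the questions of welfare and mixing together, for the self-manipulation game. One might expect mixing to add only miscoordination. We find that it lets the women reach outcomes far better than any pure equilibrium.

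\paragraph{Our Results and Techniques.}
The table gives the women's average rank in a uniformly random market with complete information, truthful men and strategic women. Each entry holds with high probability over the market, for every outcome in the support of the equilibrium. All equilibria are exact, and $\varepsilon>0$ is any constant.

\begin{center}
\begin{tabular}{llll}
\toprule
Equilibrium & Utilities of rank & Women's average rank & \\
\midrule
every pure NE & any & $\ge (1-o(1))\,n/\ln^2 n$ & Proposition~\ref{prop:pure}\\
some mixed NE & near-linear & $\le n^{4/5+\varepsilon}$ & Theorem~\ref{thm:nash}(i)\\
some mixed NE & geometric & $\le n^{1/2+\varepsilon}$ & Theorem~\ref{thm:nash}(ii)\\
some correlated equilibrium & geometric & $\le (\ln n)^{32}$ & Theorem~\ref{thm:ce}\\
every correlated equilibrium & any & $\ge (1-o(1))\ln n$ & Proposition~\ref{prop:ceiling}\\
\bottomrule
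\end{tabular}
\end{center}

The two theorems are our contribution; the propositions are short benchmarks. For comparison, the product of the two sides' average ranks is asymptotic to $n$ in every stable matching \cite{P92}. Thus $\sqrt n$ is the point at which neither side has an advantage.

The obstacle to manipulation is that the last proposal of DA goes to a woman whom no other man has approached. In a stable matching that is good for the women, however, every woman has many suitors. To get close to such a matching, a group of women must absorb all the suitors of one woman, at a loss to themselves. In a pure profile, some member of the group would defect.

We prepare several such groups and let a lottery decide which of them pays. The other women's lists are arranged so that anyone who tries to insure herself against paying risks losing her good partner when her group is spared. In our Nash equilibria, the lottery is a volunteer's dilemma \cite{D} played inside the market. The main technical work is to find this structure in a random market without creating any profitable deviation.

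\paragraph{Related Literature.}
Roth \cite{R} proved that pure equilibria of the women's game have stable outcomes. For complete lists, Zhou \cite{Z} characterized these outcomes, and Klaus and Klijn \cite{KK} showed that none of them need be best for all women. Algorithms for testing or finding pure equilibria appear in \cite{GIM,SDT,HLP}, and accomplice manipulation is analyzed in \cite{HUV}. Shen, Deng and Tang \cite{SDT} give an example in which two individually profitable manipulations backfire when combined; our lottery exploits this kind of conflict. We compute outcomes using the suitor graph of Kobayashi and Matsui \cite{KM}.

In random markets, the large gains in \cite{K20,K26,NNV} rely on declaring men unacceptable. Ortega et al.\ \cite{OZAZ} count the agents who receive only one proposal under truthful play. For a different game, in which each man chooses a single woman to approach, Etesami and Srikant \cite{ES} extract stable matchings from mixed equilibria; Proposition~\ref{prop:ceiling} is in the same spirit. We know of no earlier asymptotic separation between pure and randomized equilibria of DA in random markets.

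\section{Preliminaries}

\paragraph{Stable Matching and Deferred Acceptance.}
There are $n$ men and $n$ women with strict complete preferences. Rank 1 is best. The men report truthfully, and $\p$ denotes the profile of complete lists reported by the women. In a perfect matching $\nu$, a man $m$ is a \emph{suitor} of $w$ if $w\succ_m\nu(m)$. The matching is \emph{$\p$-stable} if every woman lists her partner above all her suitors. It is \emph{stable} if this holds for the true lists.

The outcome $\DA(\p)$ is the men-optimal $\p$-stable matching, and no man is ever rejected by his partner in any $\p$-stable matching \cite{GS}. A woman \emph{promotes} a man by moving him to the top of her list. This leaves the run unchanged until he proposes to her. So she gets him if he proposed in the original run, and otherwise the outcome is unchanged.

\paragraph{The Woman Self-Manipulation Game.}
Each woman knows all preferences, submits a list, and maximizes expected utility. Her utility for a partner of true rank $j$ is $u_w(j)$, where $u_w$ is strictly decreasing and is fixed before the preferences are drawn. We write $U_w(m)$ for her utility from man $m$. Utilities are
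\begin{itemize}
\item \emph{near-linear} if $1\le u_w(j)-u_w(j+1)\le\Lambda$ for all $w,j$;
\item \emph{geometric} if $u_w>0$ and $\lambda'\le u_w(j+1)/u_w(j)\le\lambda$ for all $w,j$.
\end{itemize}
Here $\Lambda\ge1$ and $0<\lambda'\le\lambda<1$ are arbitrary constants. The first class includes women who minimize their expected rank.

A \emph{correlated equilibrium} \cite{A} is a distribution over profiles such that no woman, on seeing her own list, gains by replacing it. A \emph{mixed NE} is a correlated equilibrium in which the lists are independent.

\paragraph{Random Markets.}
All $2n$ true lists are independent and uniform. We write $L=\ln n$, use \emph{w.h.p.}\ to mean with probability $1-o(1)$, and omit rounding.

\paragraph{Pointers.}
Let $\nu$ be $\p$-stable. A woman with a suitor in $\nu$ \emph{points} to the $\nu$-partner of her highest-listed suitor. To \emph{rotate} a cycle of women is to give each of them the partner of her successor. A woman is \emph{settled} if she has the same partner in $\DA(\p)$ as in $\nu$. The next lemma is a form of the criterion in \cite{KM}.

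\begin{lemma}\label{lem:pointer}
Let $\nu$ be $\p$-stable.
\begin{enumerate}[(i)]
\item A woman who has no suitor, or who points to a settled woman, is settled.
\item Rotating any set of pointer cycles gives a $\p$-stable matching. In particular, no woman on a pointer cycle is settled.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Only $\nu(w)$ and the suitors of $w$ can propose to her. If she has no suitor, she therefore gets $\nu(w)$. If her highest-listed suitor $m$ ends with $\nu(m)$, then she has rejected him for a man she lists higher, who must be $\nu(w)$.

(ii) The rotated men move up their lists, so sets of suitors only shrink. Each rotated woman lists her new partner above her remaining suitors. The last claim follows from men-optimality.
\end{proof}

Now fix a stable matching $b$. Its \emph{suitor graph} $H$ has the women as vertices, with an arc $w\to v$ when $b(v)$ is a suitor of $w$ in $b$. A list of $w$ is \emph{loyal} if it starts with $b(w)$. We write $[v,v']$ for the list that starts $b(w),b(v),b(v')$ and continues in true order, and define $[v]$ likewise. If all lists are loyal, then $b$ is $\p$-stable. Suitors and pointers refer to $b$ unless another matching is named.

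\begin{lemma}\label{lem:loyal}
If all women other than $w$ are loyal, then only $b(w)$ and the suitors of $w$ can propose to her, whatever she reports. Hence she cannot do better than $b(w)$, and promoting $b(w)$ never hurts her.
\end{lemma}

\begin{proof}
No man $m\ne b(w)$ is rejected by $b(m)$, so he proposes to $w$ only if he is her suitor. By stability she prefers $b(w)$ to every suitor.
\end{proof}

\section{Limits on Equilibrium Welfare}

The first bound extends the promotion argument of Roth \cite{R}. We use Pittel's result \cite{P89} that w.h.p.\ the women's average rank in the women-optimal stable matching is $(1+o(1))L$.

\begin{proposition}\label{prop:ceiling}
In a correlated equilibrium, no woman ever gets a man she prefers to her best stable partner. Thus, w.h.p., every outcome of every correlated equilibrium gives the women average rank at least $(1-o(1))L$. The outcome of a pure NE is stable.
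\end{proposition}

\begin{proof}
Let $\beta(w)$ be the best man who proposes to $w$ with positive probability. She gets him whenever he proposes, since otherwise always promoting him would be profitable. So he never proposes to anyone he ranks below $w$. This makes $\beta$ injective, and hence a perfect matching. If $w\succ_m\beta(m)$, then $m$ proposes to $w$ with positive probability, so $\beta(w)\succ_w m$. Thus $\beta$ is stable. In a pure NE it is the outcome.
\end{proof}

\begin{proposition}[Pure equilibria]\label{prop:pure}
W.h.p., in every pure NE all but $o(n)$ women have a partner of rank greater than $n/L^2$.
\end{proposition}

\begin{proof}
The outcome $\mu$ of a pure NE is stable, and the woman who receives the last proposal has no suitor in it. Fix a woman $v$, and suppose that $\mu(v)$ is among her top $n/L^2$ men. Run DA on the true lists, except that $v$ rejects everyone outside this top set. Since $\mu$ remains stable in this market, every proposal to a woman comes from her partner or from one of her suitors in $\mu$. In particular, no man exhausts his list.

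Generate this run by independent uniform draws of women, ignoring a man's repeated draws \cite{W}. Until $v$ accepts someone, the run does not depend on her list. So she accepts within the first $3nL$ draws with probability at most $3L/L^2$. Also, w.h.p.\ every woman occurs twice among these draws.

Suppose that the second event occurs and the first does not. Then $v$ has a proposer other than $\mu(v)$. Every other woman has two distinct proposers, because her first proposer stays with her until another arrives. Hence every woman has a suitor in $\mu$, a contradiction. So the probability that $v$ has rank at most $n/L^2$ in some pure NE is $o(1)$. Markov's inequality finishes the proof.
\end{proof}

\section{Mixed Nash Equilibria}

\begin{theorem}[Polynomial gains from mixing]\label{thm:nash}
Fix $\varepsilon>0$. In a uniformly random market, the following hold w.h.p.
\begin{enumerate}[(i)]
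\item If utilities are near-linear, there is a mixed NE in every outcome of which the women's average rank is at most $n^{4/5+\varepsilon}$ and the men's is at least $n^{1/5-\varepsilon}$.
\item If utilities are geometric, there is a mixed NE in every outcome of which the women's average rank is at most $n^{1/2+\varepsilon}$ and the men's is at least $n^{1/2-\varepsilon}$. Only three women randomize.
\end{enumerate}
\end{theorem}

We prove both parts together. Fix constants $0<\delta<\alpha$ and parameters as follows.

\begin{center}
\begin{tabular}{lllll}
\toprule
Utilities & Constraint & $k$ & $\Gamma$ & $G$\\
\midrule
near-linear & $5\alpha+10\delta<1$ & $n^{2\alpha+2\delta}$ & $n/k$ & $n^\delta\Gamma$\\
geometric & $2\alpha+10\delta<1$ & $2$ & a constant integer with $\lambda^\Gamma\le1/4$ & $L$\\
\bottomrule
\end{tabular}
\end{center}

We first describe a subgraph of $H$ that supports an equilibrium close to $b$. We then find this subgraph for a stable matching $b$ in which the women's ranks are at most $n^{1-\alpha+o(1)}$.

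\subsection{Relays and Their Equilibria}

\begin{definition}[Relay]
A \emph{relay} in $H$ consists of the following, with indices modulo $k$:
\begin{itemize}
\item a cycle, called the \emph{ring}, divided into consecutive paths $P_1,B_1,\dots,P_k,B_k$, where $P_i$ runs from $h_i$ to $y_i$ and $B_i$ runs from $c_i$ to $e_i$;
\item \emph{gates} $g_i$ and \emph{roots} $r_i$ off the ring, with paths $Q_i$ from $g_i$ to $r_i$ and $Q'_i$ from $y_i$ to $r_i$.
\end{itemize}
These are disjoint apart from the stated endpoints. All other women are \emph{outer}. We require:
\begin{enumerate}[label=(R\arabic*)]
\item The man $b(h_i)$ ranks $e_{i-1}\succ y_i\succ g_i\succ h_i$.
\item The root $r_i$ has a suitor. Each of her suitors is $b(v)$ for some $v\in P_i\setminus\{h_i\}$, and he prefers the predecessor of $v$ on $P_i$ to $r_i$.
\item In the true list of $y_i$, the man $b(h_i)$ is between $\Gamma$ and $2\Gamma$ places below $b(y_i)$. Every other suitor of a ring woman $w$ is more than $G$ places below $b(w)$.
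\item The outer women are assigned independent random out-neighbors. Following these from any outer woman always leads, through outer women, to a gate. She is \emph{neutral} if this gate is uniformly distributed. Every ring woman has a neutral out-neighbor.
\item Apart from the ring arcs, the arcs $y_i\to h_i$ and the first arcs of the $Q'_i$, every arc $w\to v$ from a ring woman is of one of three kinds:
\begin{itemize}
\item \emph{neutral}: $v$ is neutral;
\item \emph{backward}: $v$ precedes $w$ on the same path $P_i$ or $B_i$;
\item \emph{crossing}: $k=2$, $w\in P_i\setminus\{y_i\}$, $v\in P_{i+1}\setminus\{h_{i+1}\}$, and $w$ prefers the partner of her ring successor to $b(v)$.
\end{itemize}
\item In the near-linear case, $b(c_i)$ is at least $n/3$ places below $b(y_i)$ in the list of $y_i$, and $|\ln\theta_i-\ln\theta_j|\le1/k$ for all $i,j$.
\end{enumerate}
In both cases, $\theta_i$ denotes the ratio
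\[
\theta_i=\frac{U_{y_i}(b(y_i))-U_{y_i}(b(h_i))}{U_{y_i}(b(y_i))-U_{y_i}(b(c_i))}.
\]
\end{definition}

\paragraph{The Strategies.}
Let $d_i$ follow $y_i$ on $Q'_i$. The woman $y_i$ either \emph{volunteers}, submitting $[h_i,d_i]$, or \emph{passes}, submitting $[c_i,d_i]$. She passes with probability
\[
\pi_i=\Theta/\theta_i,\qquad\text{where }\Theta=(\theta_1\cdots\theta_k)^{1/(k-1)}.
\]
Every other ring woman submits $[v,v']$, where $v$ is her ring successor and $v'$ is a neutral out-neighbor. The gate $g_i$ submits $[h_i,v]$, where $v$ follows her on $Q_i$. An interior woman of $Q_i$ or $Q'_i$ submits $[v]$ for her successor $v$, and an outer woman submits $[v]$ for her random out-neighbor $v$. The roots submit arbitrary fixed loyal lists.

Note that $\prod_j\pi_j=\Theta$ and $\prod_{j\ne i}\pi_j=\theta_i$. We check that the $\pi_i$ are probabilities for large $n$. In the near-linear case, $1/(\Lambda k)\le\theta_i\le6\Lambda/k$. By (R6), $-(k-1)\ln\pi_i$ differs from $-\ln\theta_i$ by at most 1. Hence
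\begin{equation}\label{eq:lin}
e^{-2L/k}\le\pi_i<1\qquad\text{and}\qquad\Theta\le6\Lambda/k.
\end{equation}
In the geometric case, $\pi_1=\theta_2$ and $\pi_2=\theta_1$, so (R3) gives
\begin{equation}\label{eq:geo}
(\lambda')^{2\Gamma}-\lambda^G\le1-\pi_i\le\lambda^\Gamma\le1/4.
\end{equation}

\begin{lemma}[Outcomes]\label{lem:outcome}
If someone volunteers, the outcome is obtained from $b$ by rotating, for each volunteer $y_i$, the cycle formed by $P_i$ and $y_i\to h_i$. If nobody volunteers, it is obtained by rotating the ring. The outcome is unchanged if one ring woman who is not a volunteer switches to another loyal list with the same pointer.
\end{lemma}

\begin{proof}
The claimed outcome $\nu$ is $\p$-stable by Lemma~\ref{lem:pointer}(ii). We apply Lemma~\ref{lem:pointer}(i) to the pointers in $\nu$, in the following order.
\begin{enumerate}
\item Suppose that $P_i$ is rotated. By (R2), $r_i$ has no suitor in $\nu$, so she is settled, and so are the interiors of $Q_i$ and $Q'_i$. By (R1), $b(h_i)$ is no longer a suitor of $g_i$, so $g_i$ points along $Q_i$ and is settled. If $y_i$ volunteers, she points along $Q'_i$ and is settled.
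\item An unrotated ring woman points to her successor, with one exception: if $y_i$ volunteers, then $e_{i-1}$ points to $y_i$, by (R1). These pointers lead to a volunteer, so all unrotated ring women are settled.
\item If $P_i$ is not rotated, then $r_i$ and $g_i$ point into it. They are settled, and so are the interiors of $Q_i$ and $Q'_i$.
\item The outer women are settled by (R4). Each remaining rotated woman points to an outer woman and is settled too.
\end{enumerate}
A switch as in the statement changes the woman's pointer in $\nu$ only if she is rotated. Then nobody points to her, so all other women are still settled, and therefore so is she.
\end{proof}

\begin{lemma}[Relays give equilibria]\label{lem:eq}
For large $n$, these strategies form a mixed NE.
\end{lemma}

\begin{proof}
A woman off the ring always gets her $b$-partner, and by Lemma~\ref{lem:loyal} she cannot gain. By volunteering, $y_i$ gets $b(h_i)$. By passing, she gets $b(c_i)$ with probability $\theta_i$ and $b(y_i)$ otherwise. So she is indifferent between the two.

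By Lemma~\ref{lem:loyal}, it remains to consider a loyal deviation by a ring woman $w$, say on $P_i$ or $B_i$. Say that she \emph{fails} if her partner is more than $G$ places below $b(w)$. By (R3), a ring woman other than $y_i$ fails whenever she misses $b(w)$. We distinguish cases by her new pointer.

\emph{Ring successor.} By Lemma~\ref{lem:outcome}, she gets her equilibrium payoff.

\emph{Neutral pointer.} We claim that she fails whenever she lies on a pointer cycle. By Lemma~\ref{lem:pointer}(ii) she misses $b(w)$, so we only need to show that $w=y_i$ also misses $b(h_i)$. The cycle contains all of $P_i$ and enters it from $e_{i-1}$ or from $g_i$. Rotate it. In the first case $b(h_i)$ is now matched to $e_{i-1}$, so by (R1) he never proposes to $y_i$. In the second case he is matched to $g_i$. Then $r_i$ has no suitor and $g_i$ points along $Q_i$, so $g_i$ is settled and keeps him. This proves the claim.

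The pointers from $w$ lead to a gate $g_J$, where $J$ is uniform and independent of who volunteers. They continue to $h_J$ and along the ring. They return to $w$ if all of $y_J,\dots,y_i$ other than $w$ pass.

In the near-linear case, consider the $k/(4L)$ values of $J$ at or just before $i$. By \eqref{eq:lin}, $w$ fails with probability at least $1/(8L)$. Her expected loss relative to $b(w)$ is then at least $G/(8L)=n^\delta\Gamma/(8L)$. Her equilibrium loss is at most $\Lambda n(1-\pi_i+\Theta)=O(L\Gamma)$, which is smaller.

In the geometric case, take $i=1$ and scale so that $U_w(b(w))=1$. A failure is worth at most $\lambda^G=o(1)$. The relevant probabilities are:
\begin{center}
\begin{tabular}{lll}
\toprule
& gets $b(w)$ in equilibrium & avoids failure after deviating\\
\midrule
$w\in P_1$ & $\pi_1(1-\pi_2)$ & at most $(1-\pi_2)/2$\\
$w\in B_1$ & $1-\pi_1\pi_2$ & at most $1-\pi_1(1+\pi_2)/2$\\
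\bottomrule
\end{tabular}
\end{center}
By \eqref{eq:geo}, the difference in each row is at least $(1-\pi_2)/4$, which is bounded away from zero. So the deviation is unprofitable.

\emph{Backward pointer, or a pointer from $y_i$ to $h_i$ or $d_i$.} Now $w$ is always on a pointer cycle; for $d_i$ this follows from (R2). If $w=y_i$, she gets at best $b(h_i)$, which volunteering guarantees. Otherwise she always fails, and the preceding estimates apply.

\emph{Crossing pointer.} Here $k=2$. Take $w\in P_1\setminus\{y_1\}$, and let $f$ be the $b$-partner of her successor. If $y_2$ passes, then $w$ is on a pointer cycle and misses $b(w)$. If $y_2$ volunteers, the matching $\nu$ obtained by rotating only $P_2$ is stable for the reported lists. Let $m$ be the highest-listed suitor of $w$ in $\nu$, and let $Z$ be the set of her suitors in $b$ whom she lists above $m$. The men of $Z$ were moved by the rotation, so by (R5) she prefers $f$ to each of them.

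Suppose that $m=f$. Moving $Z$ to the bottom gives a list that points to her successor and yields her equilibrium partner, $b(w)$ or $f$. The runs under the two lists agree unless a man of $Z$ proposes to her. This can happen only when $y_2$ passes, and then the deviation leaves her with a man of $Z$. So she does not gain.

Suppose that $m\ne f$ and that $y_2$ volunteers. In $\nu$, she points backward, or to a neutral woman, or to a woman of $P_2\setminus\{y_2\}$ who in turn points to a neutral woman. The pointers in $\nu$ return to her surely in the first case, and through $g_1$ with probability $1/2$ in the others. She then fails, by Lemma~\ref{lem:pointer}(ii) applied to $\nu$. Overall she avoids failure with probability at most $(1-\pi_2)/2$, which is unprofitable as above.
\end{proof}

\subsection{Choosing the Stable Matching}\label{sec:base}

Let each man give each woman an independent uniform score in $[0,1]$ and prefer lower scores. For a parameter $q$, put $q_-=q/L^3$ and $q_+=qL^3$. Given $b$, let $X(w,v)$ be the score that $b(v)$ gives to $w$, and let $x_v=X(v,v)$. Then $w\to v$ is an arc exactly when $X(w,v)<x_v$. Call $v$ \emph{heavy} if $x_v\ge q_-$.

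We generate $b$ by deferred decisions, as in \cite{W,KMP}, so that $H$ stays unrevealed.

\begin{lemma}\label{lem:base}
Let $n^{c-1}\le q\le L^{-10}$ for a constant $c>0$. W.h.p.\ we can find a stable matching $b$ by revealing only each woman's list down to her partner and the scores of those pairs, such that:
\begin{enumerate}[(i)]
\item every woman's partner has rank at most $L^5/q$, and every man is in at most $2L/q$ revealed pairs;
\item $x_v\le q_+$ for all $v$, and all but $o(n)$ women are heavy.
\end{enumerate}
\end{lemma}

\begin{proof}
Run women-proposing DA, with one man $m_0$ rejecting all scores above $q$. At each step a free woman draws a uniform man and a uniform score; the draw is ignored if she has drawn this man before. If all men become matched, the matching is stable for the true preferences.

Put $t_0=n/(qL)$ and $t_1=nL/q$. Call a draw \emph{low} if its score is at most $q_-$. By Chernoff bounds, w.h.p.\ the first $t_1$ draws contain each man at most $2L/q$ times and include at most $2n/L^2$ low draws.

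Fix a woman $w$. Once she is accepted with a low score, only a low draw of her current partner can displace her. This has probability $q_-/n$ per step, so with probability $1-n^{-\omega(1)}$ it happens at most $L$ times by time $t_1$. Each of her first $L^5/q=o(n)$ draws is, with conditional probability at least $q_-/2$, a low draw of a man who is new to her and has had no low draw. Such a draw is accepted. With probability $1-n^{-\omega(1)}$, making $L^5/q$ draws would give her more than $L+1$ of these acceptances, which is impossible. So w.h.p.\ every woman makes fewer than $L^5/q$ draws by time $t_1$.

The women who draw a given man $m$ therefore make at most $2L^6/q^2=o(t_0)$ draws in total. For $t\in\{t_0,t_1\}$, if the run lasts $t$ steps, at least $t/2$ of them are made by women new to $m$. The probability that $t/2$ such steps bring him no score below $x$ is at most $e^{-tx/(2n)}$.

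The man $m_0$ accepts by time $t_0$ with probability at most $1/L$. So w.h.p.\ the run lasts until $t_0$, and by then every other man holds a score below $q_+$. The run ends when $m_0$ accepts, which w.h.p.\ happens by time $t_1$. Finally, each woman who is not heavy accounts for a low draw.
\end{proof}

Condition on what has been revealed. Call a pair $(w,v)$ \emph{closed} if $X(w,v)$ has been revealed, and \emph{open} otherwise. The open pairs carry independent uniform variables $X(w,v)$ and $Y(w,v)$, where $w$ orders her remaining men $b(v)$ by increasing $Y(w,v)$.

We expose these pairs through \emph{queries} of the form ``is this pair an arc of a specified kind?'' Pairs remain independent given the answers. After a negative answer, a pair is still an arc with probability at most $q_+$. The following facts hold as long as each woman is in $o(n)$ closed pairs.

\begin{enumerate}[label=(F\arabic*)]
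\item Call $r$ \emph{lucky} if $\sum_v e^{-nX(r,v)/20}\le L^{-1/50}$, where the sum is over her open pairs $(r,v)$. This has probability at least $1/L$. Indeed, all these scores exceed $(\ln L)/(2n)$ with probability at least $(1-o(1))L^{-1/2}$. Given this, the expected sum is at most $21L^{-1/40}$, and Markov's inequality applies.

\item Let $W^\circ$ be a set of at least $n/3$ heavy women, disjoint from a set $R$. Suppose that no open pair $(w,v)$ with $w\notin R$ and $v\in W^\circ$ has been queried. Then w.h.p.\ every woman outside $R$ has an arc into $W^\circ$, and $H[W^\circ]$ is strongly connected. Both follow from union bounds: a cut of $W^\circ$ with smaller side $j$ has at least $jn/7$ open pairs in each direction, and $\sum_{j\ge1}2n^je^{-jnq_-/7}=o(1)$.

\item W.h.p.\ the partner of every heavy woman ranks her below at least $nq_-/2$ others, by Chernoff bounds. So any matching that agrees with $b$ on all but $o(n)$ men gives the men average rank at least $nq_-/3$.
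\end{enumerate}

\subsection{Finding a Relay}

\begin{lemma}\label{lem:embed}
For $q=n^{\alpha-1}$, w.h.p.\ $H$ contains a relay whose ring has at most $kn^{\alpha+o(1)}$ women.
\end{lemma}

\begin{proof}
Split the women into two halves $W_1$ and $W_2$.

\emph{Step 1: the women $y_i,h_i,c_i$.} For each woman $w$, first in $W_1$ and then in $W_2$, reveal the next $G$ men after $b(w)$ and their scores for her. These pairs also count as closed. Call $w$ \emph{patient} if none of these men is her suitor, and \emph{regular} if she is patient and heavy. W.h.p.\ at most $LnGq_+\le n^{1-\alpha-\delta+o(1)}$ women are impatient, and each woman is in $o(n)$ closed pairs.

As we go through $W_2$, call a heavy woman $y$ a \emph{candidate} if she has exactly one suitor among these $G$ men and:
\begin{itemize}
\item he is between $\Gamma$ and $2\Gamma$ places below $b(y)$;
\item he is $b(h)$ for a regular $h\in W_1$ not used by an earlier candidate;
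\item $x_h/3<X(y,h)<2x_h/3$.
\end{itemize}
Until $k^2L$ candidates have been found, each heavy woman is one with conditional probability at least $\Gamma q_-/10$. Since $n\Gamma q_-\gg k^2L$, w.h.p.\ we find $k^2L$ candidates.

For each candidate $y$, query pairs $(y,c)$ until we find a new regular out-neighbor $c\in W_1$. This gives $k^2L$ disjoint triples $(y,h,c)$. In the geometric case, keep any two. In the near-linear case, reveal the rank that $y$ gives to $b(c)$. This affects only the variables $Y(y,\cdot)$, which we never use again. W.h.p.\ $b(c)$ is at least $n/3$ places below $b(y)$ in at least half of the triples. For these triples $\ln\theta$ lies in an interval of bounded length, so by pigeonhole $k$ of them satisfy (R6).

Name the kept triples $(y_i,h_i,c_i)$. Since $k^2q_+=o(1)$, w.h.p.\ the only arcs among these women are $y_i\to h_i$ and $y_i\to c_i$.

\emph{Step 2: the roots.} Take a set $R$ of $kL^2$ regular women of $W_2$, and reveal $X(r,\cdot)$ for all $r\in R$. Let $F(r)$ be the set of out-neighbors of $r$, and call its members \emph{forced}. W.h.p.\ every $F(r)$ has size $n^{\alpha+o(1)}$, and by (F1) at least $kL/2$ women of $R$ are lucky.

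Call $v\in F(r)$ \emph{private} if she is patient and lies outside $R$, outside all triples of Step 1, and outside every other $F(r')$. These conditions exclude at most $n^{1-\alpha-\delta+o(1)}$ women, independently of the open scores $X(r,\cdot)$. So w.h.p.\ every $r\in R$ has a private out-neighbor. Moreover, a given $r$ has a non-private one with probability at most $n^{-\delta+o(1)}$, and in that case we discard her.

Let $K_0$ consist of the $k$ kept triples, the remaining women $r$, and their sets $F(r)$. Query all undetermined pairs inside $K_0$, and call the arcs found \emph{new}.
\begin{itemize}
\item In the near-linear case, discard $r$ if a new arc meets $\{r\}\cup F(r)$. This has probability at most $n^{\alpha+o(1)}|K_0|q_+\le n^{5\alpha+2\delta-1+o(1)}\le n^{-\delta}$.
\item In the geometric case, call an arc \emph{short} if its $Y$-value is at most $n^{\delta-\alpha}$. W.h.p.\ all new arcs join two forced women, they contain no directed cycle, and none is short. Indeed, the expected numbers of violations are at most $n^{2\alpha-1+o(1)}$, $\sum_{j\ge2}(|K_0|q_+)^j$ and $n^{2\alpha-1+\delta+o(1)}$, all of which are $o(1)$.
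\end{itemize}
By Markov's inequality, w.h.p.\ $2k$ lucky women of $R$ survive. Let the \emph{skeleton} $K$ consist of these women, their sets $F(r)$, and the $k$ triples. It will grow, but never beyond size $kn^{\alpha+o(1)}$, so $|K|q_+=o(1)$ throughout.

\emph{Step 3: searches.} The \emph{pool} consists of the regular women of $W_1$ who are neither forced nor in any triple of Step 1. It has size $(1/2-o(1))n$. A \emph{search} at $v$ looks for an in-neighbor or out-neighbor of a specified kind. It goes through the unused pool women $u$ whose pair with $v$ is open and unqueried. On a positive answer it marks $u$ as used and queries all other pairs between $u$ and $K$. It returns $u$ if none of these is an arc, and otherwise it continues.

All earlier answers about an unused woman are negative. So a positive answer ends the search with probability at least $1-2|K|q_+\ge1/2$. If each pair is of the specified kind with probability at least $\rho$, and $n/3$ women are available, the search fails with probability at most $e^{-\rho n/6}$. With probability $1-n^{-\omega(1)}$ it uses at most $L^2$ women and, when $\rho\ge n^{\delta/2-1}$, succeeds after trying $o(n)$ women.

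Below, only $o(n)$ women are used in total. There are at most two searches at any woman in either direction, and a search with smaller $\rho$ is the only one at its woman in its direction. So $n/3$ women are always available.

For each of the $2k$ surviving women $r$ and each $v\in F(r)$, search for an in-neighbor $\pr(v)$ with $X(\pr(v),v)<X(r,v)$. Since $r$ is lucky, all her searches succeed with probability $1-o(1)$. So w.h.p.\ they succeed for at least $k$ of these women, whom we name $r_1,\dots,r_k$.

Next, search for in-neighbors $e_{i-1}$ and $g_i$ of $h_i$ with
\[
X(e_{i-1},h_i)<X(y_i,h_i)<X(g_i,h_i)<x_{h_i}.
\]
Here $\rho\ge q_-/3$. Finally, test unused pool women to find $z_1,\dots,z_k$ with no arcs to or from $K$. Every woman found in this step joins $K$ at once.

\emph{Step 4: links.} We \emph{link} $v\in K\setminus R$ to a heavy $v'\in K$ as follows. Search for an out-neighbor $a$ of $v$; in the geometric case, require a short arc if $v$ is forced. By further searches, grow a complete binary out-tree from $a$ with $N=n^{(1-\alpha)/2+\delta}$ leaves. Likewise find an in-neighbor $a'$ of $v'$ and grow an in-tree to $a'$ with $N$ leaves. For the second tree, consider only women $u$ such that $(\ell,u)$ is open for at least half of the leaves $\ell$ of the first tree. This excludes $o(n)$ women.

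At least $N^2/2$ pairs from the first set of leaves to the second are open and unqueried. Since $N^2q_-=n^{2\delta-o(1)}$, one of them is an arc with probability $1-n^{-\omega(1)}$. Query all pairs within the union of the two trees, take a shortest path from $a$ to $a'$ there, and add it to $K$. This path has $O(L)$ women and no forward chord. Its only arcs to or from the rest of $K$ are $v\to a$ and $a'\to v'$.

Order $F(r_i)$ as $v_1,\dots,v_t$ so that every arc among these women goes from a later to an earlier one. Writing $\leadsto$ for a link, build
\[
P_i:\quad h_i\leadsto\pr(v_1)\to v_1\leadsto\pr(v_2)\to v_2\leadsto\cdots\leadsto\pr(v_t)\to v_t\leadsto y_i,
\]
\[
B_i:\ c_i\leadsto e_i,\qquad Q_i:\ g_i\leadsto r_i,\qquad Q'_i:\ y_i\leadsto r_i.
\]
Also link $z_i\leadsto g_i$ for all $i$, and $z_i\leadsto z_{i+1}$ for $i<k$. There are $kn^{\alpha+o(1)}$ links. They use at most $kn^{(1+\alpha)/2+\delta+o(1)}=o(n)$ women, as promised in Step 3.

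\emph{Step 5: the outer women.} Let $W^\circ$ be the set of regular women of $W_2$ who are neither in $R$ nor forced. Then (F2) applies, and w.h.p.\ some woman of $W^\circ$ has an arc to $z_1$. Assign out-neighbors as follows.
\begin{itemize}
\item The women of $W^\circ$ follow an in-tree to $z_1$.
\item The woman $z_i$ chooses her link to $g_i$ with probability $1/(k-i+1)$, and otherwise her link to $z_{i+1}$. The interior women of these links choose their successors.
\item The outer women of $R$ choose a private out-neighbor.
\item All other outer women choose an out-neighbor in $W^\circ$.
\end{itemize}
The gate reached from $z_1$ is uniform. So every outer woman is neutral, except possibly $z_2,\dots,z_k$ and the interiors of the links from the $z_i$. No ring woman has an arc to these exceptions.

Conditions (R1)--(R4) and (R6) hold by construction. For (R5), the only non-neutral arcs left to consider are chords of a link, which are backward, and new arcs between forced ring women in the geometric case. Within one $F(r_i)$, these are backward by our ordering. Between $F(r_1)$ and $F(r_2)$ they are crossing, because the ring arc leaving a forced woman is short and no new arc is.
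\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
By Lemmas~\ref{lem:eq}--\ref{lem:embed}, w.h.p.\ there is a mixed NE in which every woman off the ring always gets her $b$-partner. Each ring woman adds at most 1 to the average rank. So the women's average rank is at most $L^5/q+kn^{\alpha+o(1)}=n^{1-\alpha+o(1)}$. By (F3), the men's is at least $n^{\alpha-o(1)}$. Take $\alpha$ close enough to $1/5$ in part (i) and to $1/2$ in part (ii). When $k=2$, only $y_1$, $y_2$ and $z_1$ randomize.
\end{proof}

\section{Beyond Nash Equilibria}

The construction above stops at $\sqrt n$, where the sets of suitors of two roots begin to overlap. A correlating device can cope with such overlaps, and it can reorder the pointers of many women at once.

\begin{theorem}[Reversal in correlated equilibrium]\label{thm:ce}
In a uniformly random market with geometric utilities, w.h.p.\ there is a correlated equilibrium in every outcome of which the women's average rank is at most $(\ln n)^{32}$ and the men's is at least $n/(\ln n)^{24}$.
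\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:base} with $q=L^{-20}$, so that $q_+=L^{-17}$ and $q_-=L^{-23}$. Put $k=L^3$ and $s=L$.

\emph{Step 1: the roots.} Take a set $R$ of $kL^2$ heavy women and reveal $X(r,\cdot)$ for all $r\in R$. Let $F(r)$ be the set of out-neighbors of $r$, and let $F=\bigcup_rF(r)$. For $v\in F$, put
\[
\xi_v=\min_{r\in R}X(r,v),\qquad\eta_v=\min\{1,\,L^3/(n\xi_v)\}.
\]
W.h.p.\ the following hold.
\begin{enumerate}[(a)]
\item At least $2k$ women of $R$ are lucky, and $0<|F(r)|\le2nq_+$ for all $r$. This follows from (F1) and Chernoff bounds.
\item No woman lies in more than $s$ of the sets $F(r)$, since $n(|R|q_+)^s=o(1)$.
\item There is no arc within $R$, and every $v$ with $\xi_v\le L^3/n$ lies in only one $F(r)$. The expected number of violations is $O(|R|^2L^3q_+)=o(1)$.
\item $\sum_{v\in F}\eta_v\le L^{10}$, since each $r\in R$ contributes at most $L^4$ in expectation.
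\end{enumerate}
From the $(1-o(1))n$ heavy women outside $R\cup F$, set aside a set $W^\circ$ of size $n/3$, a large pool of size $n/3$, and $k+18ks$ small pools of size $n/L^5$, all disjoint.

For each $v\in F$ in turn, look in the large pool for an unused woman $\pr(v)$ with $X(\pr(v),v)<\xi_v$ and $Y(\pr(v),v)\le\eta_v$. This fails with probability at most $\exp(-\min\{n\xi_v,L^3\}/4)$. By (c), for a lucky $r$ it succeeds on all of $F(r)$ with probability $1-o(1)$. So w.h.p.\ we can choose $k$ women of $R$ for whom it does. We call them the \emph{roots}.

\emph{Step 2: the outcomes.} Give each root $r$ its own small pool $T$. Form a bipartite graph with left side $T\cup F(r)$ and right side $T\cup\pr(F(r))$, both of size $N=(1+o(1))n/L^5$. Its edges are the pairs $(w,w)$ for $w\in T$, together with the arcs $w\to v$ that have $Y(w,v)\le L^{31}/n$ and $v\ne\pr(w)$.

Apart from $L^{O(1)}$ pairs at each vertex, each pair is an edge independently with probability at least $L^8/n$. So the probability that some set of $j\le N/3$ vertices on one side has fewer than $2j$ neighbors is at most $\sum_{j\ge1}2N^{3j}e^{-jL^3/4}=n^{-\omega(1)}$.

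As in \cite{M}, this expansion gives every non-perfect matching an augmenting path of length $O(L)$. To see this, grow alternating trees from a free vertex on each side. Unless a tree finds a free vertex, it doubles at each level until it covers more than half of each side, and then the two trees meet.

Start from the identity matching on $T$ and augment $|F(r)|$ times. The resulting perfect matching has $O(L|F(r)|)$ non-identity edges. Together with the arcs $\pr(v)\to v$ for $v\in F(r)$, these edges form vertex-disjoint cycles of $H$. Let $A_r$ be their arc set and $V_r$ their vertex set, and let $\nu_r$ be obtained from $b$ by rotating them.

We have $|V_r|=O(n/L^{16})$, and by (b) each woman lies in at most $s$ of the sets $V_r$. By the definition of $\xi_v$, no moved man is a suitor in $\nu_r$ of any woman of $R$. In particular, $r$ has no suitor in $\nu_r$.

By Chernoff bounds, w.h.p.\ for all $w$ and $\eta$ at most $3n\eta+L^2$ open pairs $(w,v)$ have $Y(w,v)\le\eta$. With (d) and Lemma~\ref{lem:base}, the women's average rank in $\nu_r$ is therefore at most $L^{25}+L^2+3L^{31}+3L^{10}\le L^{32}$. By (F3), the men's is at least $n/L^{24}$. It remains to support the matchings $\nu_r$ in equilibrium.

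\emph{Step 3: the distribution.} Let $A=\bigcup_rA_r$. The \emph{piece} of an arc $w\to v$ of $A$ is the path $\pr(w)\to w\to v$ if $w\in F$, and the arc itself otherwise. Every piece starts at a heavy woman, and each woman lies on at most $3s$ pieces. Color the pieces greedily with $9s$ colors so that pieces of one color are disjoint. Fix an order on each color class and a woman $z\in W^\circ$.

A \emph{state} consists of a root $r$, a color, and one of two directions, so there are $18ks$ states. For each state, list the pieces of its color that avoid $V_r$, in the fixed order or its reverse according to the direction. Join $z$, these pieces, and $r$ into one directed path by placing a \emph{connector} in each gap. Connectors are taken from a small pool reserved for this state.

Only $O(n/L^{13})$ connectors are needed per state. For each gap, the relevant open pairs are unqueried, and each available pool woman fits with probability at least $q_-^2$. So w.h.p.\ all connectors are found.

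By (F2), every woman $w\notin R\cup\{z\}$ has a \emph{default} out-neighbor $d(w)\in W^\circ$, chosen so that defaults lead to $z$. For $r'\in R$, let $d(r')$ be the first woman of $F(r')$ in a fixed order. The pair $(\pr(d(r')),r')$, when defined, has not been queried. Since $|R|q_+=o(1)$, w.h.p.
\begin{equation}\label{eq:noarc}
\pr(d(r'))\to r'\text{ is not an arc, for any }r'\in R.
\end{equation}

Choose a state uniformly at random, and assign lists as follows.
\begin{itemize}
\item A woman $w\in V_r$ submits $[v,d(w)]$, where $v$ is her successor in $A_r$.
\item A woman $w\ne r$ on the state's path submits $[v,d(w)]$, where $v$ is her successor on the path. For $w=z$ the list is $[v]$.
\item Every other woman submits $[d(w)]$.
\end{itemize}
The matching $\nu_r$ is $\p$-stable by Lemma~\ref{lem:pointer}(ii). Lemma~\ref{lem:pointer}(i) settles $r$, then the path, then $W^\circ$, and then all other women outside $R\cup V_r$. The remaining women of $R$ can point only to such women, and the women of $V_r$ point into $W^\circ$. So the outcome is $\nu_r$.

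Nobody points into $V_r$ in $\nu_r$. As in Lemma~\ref{lem:outcome}, the outcome is therefore unchanged if one woman in $V_r$ or on the path switches to another loyal list with the same pointer.

\emph{Step 4: incentives.} A woman can gain only if her assigned list is $[v,d(w)]$ for an arc $w\to v$ of $A$, since with any other assigned list she is certain to get $b(w)$. By Lemma~\ref{lem:loyal} and the preceding paragraph, we need only consider her replacing this list by a loyal one that points to some $v'\ne v$. Scale so that $U_w(b(w))=1$. She can gain only in states with $w\in V_r$, so these gains add at most $s/k$ to her expected utility.

Let $v''=d(v')$ if $v'\in R$, and $v''=v'$ otherwise. Then $v''\notin R$. Also $v''\ne v$: otherwise $v\in F$ and $w=\pr(v)$, contradicting \eqref{eq:noarc}.

For at least $k-4s-1\ge k/2$ roots $r$, we have $r\ne v'$, and $V_r$ avoids both $v''$ and the piece of $w\to v$. Fix such a root and the color of this piece. In both directions, $w$ is assigned $[v,d(w)]$ and gets $b(w)$ by submitting it.

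In at least one direction, $v''$ is either off the path or no later on it than $w$. This is because other pieces change sides when the order is reversed, and each connector belongs to only one state. In that state, the pointers from $v'$ lead back to $w$. By Lemma~\ref{lem:pointer}(ii) she misses $b(w)$ and loses at least $1-\lambda$. These states have total probability at least $(k/2)/(18ks)=1/(36s)$. The deviation thus changes her expected utility by at most
\[
\frac{s}{k}-\frac{1-\lambda}{36s}=\frac1{L^2}-\frac{1-\lambda}{36L}<0.\qedhere
\]
\end{proof}

\section{Conclusion and Future Work}

In uniformly random markets, complete lists protect the proposers against every pure equilibrium of the women's game. For near-linear and geometric utilities, some mixed equilibria weaken this protection by a polynomial factor. For geometric utilities, some correlated equilibria exchange the positions of the two sides, up to polylogarithmic factors.

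We have not shown that the exponents $4/5$ and $1/2$ are optimal. In particular, it is open whether independent randomization can take the women's average rank below $\sqrt n$, and whether Theorem~\ref{thm:ce} holds for near-linear utilities. Our equilibria rely on full knowledge of the preferences, and we do not know whether natural learning dynamics find them. The welfare of mixed equilibria in the accomplice game of \cite{HLP} is a further direction.

\end{document}
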